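# How Many Replayed Gradient Steps Does Exploration Need? Contextual Bandit under Uniform Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural bandit algorithms such as regularized OFU (ROFU) save computation by taking a few stochastic gradient steps per round on stored records. We determine what this costs in regret. We study realizable $K$-armed contextual bandits with arbitrary contexts fixed in advance, and agents that see rewards only through $M$ uniformly replayed records per round.

For linear rewards with $p$ features and effective dimension $\tilde d$, we give an algorithm built from plain SGD with regret $\tilde O(\sqrt{\tilde dT}+\tilde d\sqrt{T/M})$. It uses $\tilde O((K+M)p)$ time per round and $\tilde O(p)$ memory outside the buffer, and it is minimax optimal up to logarithms when $T\ge p^3$. For finite reward classes of log-size $\ell$, the worst-case regret is $\min\{T,\sqrt{K\ell T}+(K\ell^2T^2/M)^{1/3}\}$ up to logarithms. The term $T^{2/3}M^{-1/3}$ is unavoidable already for one ReLU neuron in dimension $O(\log T)$. Among classes with subpolynomial metric entropy and outside options, a constant $M$ permits regret $T^{1/2+o(1)}$ exactly when a one-sided eluder dimension is subpolynomial.

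## 1 Introduction

In contextual bandit, an agent repeatedly observes a context, takes an action and receives a reward. Optimism in the face of uncertainty (OFU) balances exploration against exploitation by acting on confidence bounds. These bounds are expensive. For a model with $p$ parameters, LinUCB [1] and NeuralUCB [2] maintain a $p\times p$ matrix.

Zhou et al. [3] proposed ROFU to remove this cost. It perturbs the training objective and reads the confidence bonus off the response of the model. Their regret analysis assumes exact optimization, whereas their implementation takes only a few stochastic gradient steps per round. This leaves the question behind their method open: *can a few gradient steps per round on replayed data give near-optimal regret, and for which reward models?*

There is reason for doubt. If $M$ records are sampled uniformly per round, a typical record waits about $T/M$ rounds before it is first used. For constant $M$, a constant fraction of the records is never used. Moreover, with arbitrary contexts the training problem is ill-conditioned and keeps changing.

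We answer the question for realizable rewards and contexts fixed in advance. A *replay agent* sees rewards only through $M$ uniform samples per round. Our contributions are the following.

- **Linear models need one replayed record per round.** An algorithm made of polylogarithmically many SGD runs has regret $\tilde O(\sqrt{\tilde dT}+\tilde d\sqrt{T/M})$. At $M=1$ this is the order of the LinUCB and NeuralUCB bounds, with time and working memory nearly linear in $p$ and no eigenvalue condition. For $T\ge p^3$, no replay agent has better worst-case regret, up to logarithms (Theorem 1).
- **Non-linear models can need $\sqrt T$ records per round.** We find the worst-case regret of replay agents on finite classes, up to logarithms in all parameters. On a single ReLU neuron, a constant $M$ forces the exponent $2/3$ familiar from $\epsilon$-greedy. This covers ROFU with uniform minibatches, whatever its network, regularizer or bonus (Theorem 2).
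- **Optimism marks the boundary.** Consider classes with subpolynomial entropy and outside options. If any replay agent attains $T^{1/2+o(1)}$ with constant $M$, then confidence-set OFU does (Theorem 3).
- **Fresh rewards do not always help.** On a constructed family, the $T^{2/3}M^{-1/3}$ bound persists for agents with subquadratic memory that also see every reward at once. Choosing which records to replay removes it (Theorem 4).

The upper bounds in Theorems 2 and 3 are information-theoretic. We do not claim that they are computationally efficient.

## 2 Preliminary

We call a context-action pair, or its feature vector, an *item*. The letters $c,C$ denote positive absolute constants, and $K,T\ge2$.

**Definition 1 (Contextual bandit).** In round $t\le T$ the agent sees a menu of items $z_{t,1},\dots,z_{t,K}$ and selects $z_t=z_{t,a_t}$. The menus are arbitrary and fixed in advance. Rewards lie in $[-1,1]$ and are independent across rounds. The reward $r_t$ has mean $f^*(z_t)$, where $f^*$ belongs to a known class $\mathcal F$ of functions into $[-\frac12,\frac12]$. The regret is
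$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a f^*(z_{t,a})-f^*(z_t)\Big).$$

**Definition 2 (Replay agent).** Each record $(t,z_t,r_t)$ enters a buffer. At the end of round $t$, a replay agent with ratio $M\in\mathbb N$ receives $M$ independent uniform draws from the $t$ records. It sees rewards in no other way. Its computation and memory are unrestricted.

Any method that uses rewards only through uniform minibatches is a replay agent, with $M$ equal to the total number of records it samples per round. We call a record *revealed* once it has been drawn. Two conventions simplify the upper bounds.

*Padding.* The agent may discard each draw of round $t$ with probability $1-t/T$. Every existing record is then drawn with probability exactly $1/T$. A discarded draw is *blank* and reveals nothing.

*Nets.* An infinite class may be replaced by a subset that is a $T^{-2}$-net in the supremum norm, at an additive cost $O(1)$ in regret. Indeed, replacing each reward by $1$ or $-1$ with probability at most $2T^{-2}$ moves its mean to the nearest net function. This changes the law of the run by at most $2/T$ in total variation.

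## 3 Method

We first treat linear rewards $f^*(z)=z^\top\theta^*$, where $z\in\mathbb R^p$, $\|z\|\le1$ and $\|\theta^*\|\le\frac12$. The features may come from any fixed map, such as the gradient of a network at initialization. The effective dimension is
$$\tilde d=1+\max_{a_1,\dots,a_T}\log\det\Big(I+\sum_t z_{t,a_t}z_{t,a_t}^\top\Big)\le 1+p\log(1+T).$$

The method rests on two ideas. First, as in ROFU, we measure uncertainty by the response of training to a perturbation. We run the *same* SGD steps on pure noise. The resulting *probes* measure the error of the unfinished optimizer, so validity does not require convergence.

Second, a model trained for $L$ rounds has seen $ML$ draws but is $L$ rounds out of date. We therefore keep one model for each accuracy level and give each its own training period. Set
$$\iota=\lceil C_0\log(KT)\rceil,\quad J=\lceil\log_2T\rceil,\quad \epsilon_j=2^{-j},\quad L_j=\big\lceil 2^j\sqrt{T/M}\big\rceil,\quad n_j=\min\{T,ML_j\},$$
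where $C_0$ is a large absolute constant. Each record carries a tag in $\{1,\dots,J+1\}$. All layers share the same padded draws.

**Algorithm 1: Training layer $j$ during one period of $L_j$ rounds**

1. Let $\Psi$ be the set of records tagged $j$ before the period. Membership is checked from the tag and the time stamp.
2. Set $\theta_0=0$ and sample independent $u_0^1,\dots,u_0^\iota\sim N(0,I)$.
3. For draw $i=1,\dots,n_j$ of the period, let $(\phi_i,y_i)=(z_s,r_s)$ if it is a record $s\in\Psi$, and $(0,0)$ otherwise. With fresh $g_i^k\sim N(0,1)$, update
$$\theta_i=\theta_{i-1}+\phi_i(y_i-\phi_i^\top\theta_{i-1}),\qquad u^k_i=u^k_{i-1}+\phi_i(g^k_i-\phi_i^\top u^k_{i-1}).$$
4. Let $\bar\theta,\bar u^k$ be the averages over $i=0,\dots,n_j-1$. Throughout the next period, use
$$\hat f_j(z)=z^\top\bar\theta,\qquad b_j(z)=5\iota\max_k|z^\top\bar u^k|.$$
During the first period, $b_j=\infty$.

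**Algorithm 2: Acting in round $t$**

1. Let $\mathcal A=\{1,\dots,K\}$.
2. For $j=1,\dots,J$:
   - If some $a\in\mathcal A$ has $b_j(z_{t,a})>\epsilon_j$, play the first such action, tag the record $j$, and stop.
   - Otherwise, delete from $\mathcal A$ every $a$ with $\hat f_j(z_{t,a})<\max_{a'\in\mathcal A}\hat f_j(z_{t,a'})-2\epsilon_j$.
3. Play the first remaining action and tag the record $J+1$.

### 3.1 Regret analysis

Table 1 summarizes the matching bounds.

| Reward class | Minimax regret of replay agents | Ratio needed for the immediate-feedback rate |
|---|---|---|
| Linear, $T\ge p^3$ | $\sqrt{pT}+p\sqrt{T/M}$ | $p$ |
| One ReLU, $p=\lceil C\log T\rceil$, $K=2$ | $\sqrt T+T^{2/3}M^{-1/3}$ | $\sqrt T$ |
| Worst class of log-size $\ell\ge\log(KT)$ | $\sqrt{K\ell T}+(K\ell^2T^2/M)^{1/3}$ | $\sqrt{\ell T/K}$ |

*Table 1: Rates up to logarithmic factors and the trivial cap $T$.*

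**Linear rewards**

**Theorem 1.**

*(a) For every $M\ge1$, Algorithms 1 and 2 satisfy*
$$R_T\le C\iota^6\Big(\sqrt{\tilde dT}+\tilde d\sqrt{T/M}\Big).$$
*They perform $O((K+M)p\iota^2)$ arithmetic operations in each round. Between rounds they store $O(p\iota^2)$ numbers in addition to the tagged buffer.*

*(b) If $K=2$, $p\ge2$ and $T\ge p^3$, every replay agent has $R_T\ge c(\sqrt{pT}+p\sqrt{T/M})$ on some linear instance.*

The algorithm does not need to know $\tilde d$. The bound arises because layer $j$ can be out of date for only $O(\tilde d)$ stretches of about $L_j$ records. Each stretch costs $\epsilon_jL_j\approx\sqrt{T/M}$, the same amount in every layer. Part (a) is proved in Appendix A. The lower bounds of this subsection are proved in Appendix D.

**General rewards**

For a finite class, consider the following agent, which uses padded draws and a parameter $\gamma>0$. In round $t$ it weights each $f\in\mathcal F$ by $\exp(-\frac14\sum_s(f(z_s)-r_s)^2)$, counting each revealed record once. Let $\hat f(a)$ be a weighted median of $f(z_{t,a})$. The agent plays
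$$\pi_t(a)=\frac1{\nu+\gamma(\max_{a'}\hat f(a')-\hat f(a))},\tag{1}$$
where $\nu\in[1,K]$ makes $\pi_t$ a probability distribution.

**Theorem 2.**

*(a) Let $\ell=\log|\mathcal F|>0$. With a suitable $\gamma$, this agent has*
$$R_T\le C\Big(\sqrt{K\ell T}+(K\ell^2T^2/M)^{1/3}\Big).$$

*(b) For all $K,T,M$ and every integer $1\le m\le T/2$, there is a class with $\ell\le m\log(KT)$ on which every replay agent has worst-case regret at least*
$$c\min\Big\{T,\ \sqrt{KmT}+(Km^2T^2/M)^{1/3}\Big\}.$$

*(c) Let $f_\theta(z)=\max\{0,z^\top\theta\}$ with $\|z\|\le1$, $\|\theta\|\le\frac12$, dimension $p\ge C\log T$ and $K=2$. Every replay agent has worst-case regret at least $c(\sqrt T+T^{2/3}M^{-1/3})$.*

Part (a) is proved in Appendix B. It applies to any network with $p$ weights of $b$ bits each, with $\ell\le pb$.

The contrast with Theorem 1 has a simple cause. A linear model meets new directions only a few times, so the agent can afford to explore heavily each time. A ReLU neuron can present many windows of $A$ rounds, any one of which might hide a better action. To see one exploratory record before its window ends, the agent must create about $T/(MA)$ of them. Testing every window thus costs $T^2/(MA^2)$, while missing the good window costs $A$.

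**A characterization of constant replay**

**Definition 3 (One-sided eluder dimension).** Let $\mathrm{el}(\epsilon)$ be the supremum of all $N$ for which there are $\epsilon'\ge\epsilon$, functions $f_0,\dots,f_N\in\mathcal F$ and items $z_1,\dots,z_N$ with
$$f_i(z_i)-f_0(z_i)>\epsilon',\qquad \sum_{j<i}(f_i-f_0)^2(z_j)\le\epsilon'^2\qquad(1\le i\le N).$$

A class *has outside options* if, for each $v\in[-\frac12,\frac12]$, there is an item on which every $f\in\mathcal F$ equals $v$. Adding such items changes neither $\mathrm{el}$ nor the covering numbers. A function of $\epsilon$ is *subpolynomial* if, for every $b>0$, it is at most $\epsilon^{-b}$ for all small $\epsilon$.

**Theorem 3.**

*(a) Let $\mathcal F$ be finite, $\beta=4\log(2T|\mathcal F|)$ and $D=1+\mathrm{el}(1/T)$. Confidence-set OFU, run on the revealed records, has*
$$R_T\le C\log T\,\Big(\sqrt{D\beta T}+D\sqrt{\beta T/M}\Big).$$

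*(b) Fix $K\ge2$ and $M\ge1$. Suppose that $\mathcal F$ has outside options and that its log covering number in the supremum norm is subpolynomial. The minimax regret of replay agents is at most $T^{1/2+o(1)}$ if and only if $\mathrm{el}$ is subpolynomial.*

With immediate feedback, *every* class in part (b) admits regret $T^{1/2+o(1)}$ [4]. Constant replay therefore turns a sufficient condition for optimism into a necessary condition for all agents. Part (a) is proved in Appendix C.

### 3.2 Agents that also see fresh rewards

An agent with unlimited memory can avoid the lower bounds by keeping every reward as it arrives. With limited working memory, this need not work.

**Theorem 4.** *Let $T\ge C$, $p\ge C\log T$ and $M\le\sqrt T$. There is a family of two-action instances, with random menus and $\log|\mathcal F|=O(p)$, such that the following hold.*

*(a) Suppose an agent sees each reward immediately, receives $M$ uniform draws of untagged records per round, and keeps at most $p^2/50$ bits between rounds. Then its worst-case regret is at least $cT^{2/3}M^{-1/3}$.*

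*(b) An agent with $\tilde O(p)$ bits that reads one record of its choice per round attains regret $\tilde O(p\sqrt T+p^2)$ on the family.*

As in Definition 2, a record contains only the selected item. The family is built from parities, and the proof is in Appendix E.

## 4 Related work

**Gradient-based exploration.** The SGD-based regret guarantees of Korda et al. [5] and Ding et al. [6] rely on strong convexity or on diversity of the contexts. Langevin sampling [7] uses a number of full-gradient steps that grows with the condition number. Sketching [8] trades memory against the spectral tail of the data. To our knowledge, Theorem 1 is the first $\sqrt T$ guarantee for arbitrary contexts with nearly linear working memory and a constant number of uniformly replayed records per round.

Its ingredients have earlier sources. The layering is due to Auer [9]; see also [10]. Fitting random targets to measure uncertainty appears in [11, 12] and, closest to our use, in Ash et al. [13], whose analysis uses exact regression. The averaging identity in Lemma 2 follows Polyak and Juditsky [14].

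**General reward classes.** Rule (1) is the inverse-gap weighting of Abe and Long [15] and Foster and Rakhlin [4]. Our analysis of tempered weights uses a change of measure in the style of Zhang [16]. The eluder dimension and the bucket argument are due to Russo and Van Roy [17]. Eluder-type dimensions are already known to govern gap-dependent regret [18]. Our hidden windows resemble the lower-bound instances of [4], and their ReLU embedding follows Dong et al. [19].

**Delay and replay.** Uniform replay induces a random delay. Bounds that add the mean delay, as in [20], are vacuous for constant $M$. Quantile-based bounds [21] are closer in spirit but concern bandits without contexts. The replay ratio [22] and prioritized replay [23] have been studied extensively in experiments. Korniak et al. [24] report that favoring recent records helps most when replay volume is low, which agrees qualitatively with Theorem 2.

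## Conclusion and future work

A constant number of uniformly replayed records per round suffices for $\sqrt T$ regret in linear models, at nearly the cost of SGD. It fails already for one ReLU neuron, and under the conditions of Theorem 3 the one-sided eluder dimension separates the two behaviors.

We leave open the case of contexts that adapt to the agent, efficient versions of Theorems 2 and 3, and the extension to reinforcement learning.

## Appendix A. Analysis on linear bandit

Fix a layer $j$, a completed training period, and one of the $KT$ menu items $z$. Write $n=n_j$. Below, "with high probability" means with failure probability at most $\iota\,\mathrm{poly}(KT)2^{-\iota}$. For large $C_0$, all such events hold simultaneously with probability at least $1-1/T$.

**Lemma 1.** *With high probability, $|\hat f_j(z)-f^*(z)|\le b_j(z)$.*

*Proof.* Let $\xi_i=y_i-\phi_i^\top\theta^*$. The error $\theta_i-\theta^*$ obeys the probe recursion, with initial value $-\theta^*$ and with $\xi_i$ in place of $g_i^k$. Hence there are a vector $h$ and scalars $c_i$, depending only on $z,\phi_1,\dots,\phi_n$, such that
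$$\hat f_j(z)-f^*(z)=-h^\top\theta^*+\sum_ic_i\xi_i,\qquad z^\top\bar u^k=h^\top u_0^k+\sum_ic_ig_i^k.$$
Put $v^2=\|h\|^2+\sum_ic_i^2$. Given the history before the period and the draws of the period, the values $z^\top\bar u^k$ are independent $N(0,v^2)$. Thus $\max_k|z^\top\bar u^k|\ge v/2$ except with probability $2^{-\iota}$.

To handle the reward noise, give each tag its own independent table of rewards, and read $r_t$ from the table of its tag. This does not change the law of the run. By induction on time, the rounds with tags at most $j$, together with their tags and actions, are determined by the draws, the Gaussians and tables $1,\dots,j-1$. Condition on these variables. The noises of distinct records in $\Psi$ are then independent and centered.

Since $n\le T$, a given record is drawn at least $\iota$ times with probability at most $1/\iota!$. If no record is, collect the terms of $\sum_ic_i\xi_i$ by record. By Cauchy–Schwarz, the squared coefficients sum to at most $\iota v^2$. Hoeffding's inequality gives $|\sum_ic_i\xi_i|\le2\iota v$ with high probability. The total error is at most $(\frac12+2\iota)v\le b_j(z)$. ∎

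**Lemma 2.** *Let $V_\Psi=I+\sum_{s\in\Psi}z_sz_s^\top$. With high probability,*
$$b_j(z)^2\le C\iota^5\,\frac Tn\,z^\top V_\Psi^{-1}z.$$

*Proof.* Condition on the history before the period. The $\phi_i$ are then i.i.d. with second moment $\Sigma=T^{-1}\sum_{s\in\Psi}z_sz_s^\top$. Set
$$y=(I+n\Sigma)^{-1}z,\qquad w^2=z^\top y=\|y\|^2+n\,y^\top\Sigma y.$$
Because $n\le T$, we have $w^2\le(T/n)z^\top V_\Psi^{-1}z$. It suffices to show $|z^\top\bar u|\le C\iota^{3/2}w$ for each probe $u$.

Let $Y_i=y^\top(u_i-u_{i-1})=(y^\top\phi_i)(g_i-\phi_i^\top u_{i-1})$. Its mean given $u_0$ and the first $i-1$ steps is $\mathbb E_{i-1}Y_i=-y^\top\Sigma u_{i-1}$. Since $z=(I+n\Sigma)y$,
$$z^\top\bar u=y^\top(\bar u+u_0-u_n)+\sum_{i=1}^n(Y_i-\mathbb E_{i-1}Y_i).\tag{2}$$

For $\|\phi\|\le1$ we have $(I-\phi\phi^\top)^2+\phi\phi^\top\preceq I$. So, given the draws, each $u_i$ is a centered Gaussian with covariance at most $I$. By convexity, the same holds for $\bar u$. Let $B=\sqrt{2\iota}$. With high probability, the first term of (2) has magnitude at most $3Bw$, and
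$$|g_i|\le B,\qquad \max_{s\in\Psi}|z_s^\top u_{i-1}|\le B\qquad\text{for all }i.\tag{3}$$

Define $Y_i'$ by replacing $g_i$ with $g_i\mathbf 1\{|g_i|\le B\}$ in $Y_i$, and multiplying by the predictable indicator of the second condition in (3) at step $i$. On the event (3), $Y_i'=Y_i$, and $\mathbb E_{i-1}Y_i'=\mathbb E_{i-1}Y_i$ by the symmetry of $g_i$. Moreover,
$$|Y_i'|\le2Bw,\qquad\sum_i\mathbb E_{i-1}Y_i'^2\le4B^2n\,y^\top\Sigma y\le4B^2w^2.$$
Freedman's martingale inequality now bounds the sum in (2) by $CBw\iota$ with high probability. ∎

**Proof of Theorem 1(a).** Work on the event that both lemmas hold throughout. Its complement contributes at most $1$ to the regret. By Lemma 1, an optimal action is never deleted, and every survivor of layer $j$ has gap at most $4\epsilon_j$. A round tagged $j$ therefore has regret at most $8\epsilon_j$. The rounds tagged $J+1$ contribute at most $4$ in total.

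Let $N_j$ be the number of rounds tagged $j\le J$. Split them in time order into groups of size
$$G=\big\lceil2L_j+C\iota^5(T/n_j)\epsilon_j^{-2}\big\rceil.$$
Let $V_k$ be $I$ plus the sum of $z_sz_s^\top$ over the first $k$ groups.

The model used in round $t$ was trained with a set $\Psi$ containing all records tagged $j$ up to round $t-2L_j$. For $t$ in group $k+2$, this includes the first $k$ groups. Since $b_j(z_t)>\epsilon_j$, Lemma 2 gives $z_t^\top V_k^{-1}z_t\ge1/G$. Hence, if group $k+2$ is complete,
$$\det V_{k+2}\ge\det V_k\Big(1+\sum_{t\in\text{group }k+2}z_t^\top V_k^{-1}z_t\Big)\ge2\det V_k.$$
Thus $N_j\le C\tilde dG$. Using $T/n_j\le1+\epsilon_j\sqrt{T/M}$,
$$\epsilon_jN_j\le\min\Big\{\epsilon_jT,\ C\iota^5\tilde d\big(\epsilon_j^{-1}+\sqrt{T/M}\big)\Big\}\le C\iota^5\Big(\sqrt{\tilde dT}+\tilde d\sqrt{T/M}\Big).$$
Summing over $j$ gives the regret bound. The resource bounds hold because each of the $J$ layers maintains $O(\iota)$ vectors. ∎

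## Appendix B. Analysis on finite reward classes

For a record $s$, write $\delta_s=(f-f^*)(z_s)$ and
$$X_s(f)=(f(z_s)-r_s)^2-(f^*(z_s)-r_s)^2=\delta_s^2-2\delta_s(r_s-f^*(z_s)).$$
Hoeffding's lemma gives, conditionally on $z_s$,
$$\mathbb Ee^{-X_s(f)/2}\le1,\qquad\mathbb Ee^{-X_s(f)/4}\le e^{-\delta_s^2/8}\le1-\delta_s^2/9.\tag{4}$$

Number the padded draws consecutively, and continue them after round $T$ for the analysis. Let $\mu_i$ be the normalized weights after $i$ draws, and write $\mu_i(g)$ for the mean of $g(f)$ under them. Round $t$ uses $\mu_{i_t}$, where $i_t=(t-1)M$. Define
$$e_t(f)=\sum_a\pi_t(a)(f-f^*)^2(z_{t,a}),\qquad g_t(f)=\min\{1,\gamma e_t(f)\}.$$

**Step 1: one round.** Abbreviate $f^*(z_{t,a})$ by $f^*(a)$, and let $a^*$ be optimal. From (1) and the inequality of arithmetic and geometric means,
$$\begin{aligned}
f^*(a^*)-\max\hat f&\le\frac\nu\gamma+\frac\gamma4\pi_t(a^*)(f^*-\hat f)^2(a^*),\\
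\max\hat f-\sum_a\pi_t(a)\hat f(a)&=\frac{K-\nu}\gamma,\\
\sum_a\pi_t(a)(\hat f-f^*)(a)&\le\frac1\gamma+\frac\gamma4e_t(\hat f).
\end{aligned}$$
So the expected regret of the round is at most $(K+1)/\gamma+\gamma e_t(\hat f)/2$.

Suppose $\mu_{i_t}(g_t)\le\frac14$. For each $a$, the functions with $|f-f^*|(a)\ge|\hat f-f^*|(a)$ have mass at least $\frac12$, because $\hat f(a)$ is a median. Those that also satisfy $g_t(f)<1$ have mass at least $\frac14$. Averaging over $a$ gives $\gamma e_t(\hat f)\le4\mu_{i_t}(g_t)$. If instead $\mu_{i_t}(g_t)>\frac14$, the regret of the round is at most $1<4\mu_{i_t}(g_t)$. Therefore
$$R_T\le\frac{(K+1)T}\gamma+4\sum_t\mathbb E\mu_{i_t}(g_t).\tag{5}$$

**Step 2: a potential.** Let $Z_i=\sum_f\exp(-\frac14\sum_sX_s(f))$, where $s$ ranges over the records revealed by the first $i$ draws. Put $\psi_i=\mathbb E\log Z_i$. Then $\psi_0=\ell$, and $\psi_i\ge0$ because of the term $f=f^*$.

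Let $\mathcal G_i$ be generated by the first $i$ draws and the records they reveal. The rule $\pi_t$ is $\mathcal G_{i_t}$-measurable, and an unrevealed record has no influence on $\mathcal G_i$. For $i\ge i_t$, let $U_{t,i}$ be the event that record $t$ is unrevealed after $i$ draws. On this event, given $\mathcal G_i$, its action still has law $\pi_t$ and its reward noise is fresh. By (4) and $\log x\le x-1$,
$$\psi_i-\psi_{i+1}\ge\frac1{9T}\sum_{t:\,i_t\le i}\mathbb E\big[\mathbf 1_{U_{t,i}}\,\mu_i(e_t)\big]\ge0.\tag{6}$$

**Step 3: stability.** For $i\le i'$, let $S(f)$ be the sum of $X_s(f)$ over the records first revealed in draws $i+1,\dots,i'$. Then
$$\mathrm{KL}(\mu_{i'}\|\mu_i)=-\tfrac14\mu_{i'}(S)+\log(Z_i/Z_{i'}).$$
The Donsker–Varadhan inequality gives
$$-\tfrac12\mu_{i'}(S)\le\mathrm{KL}(\mu_{i'}\|\mu_i)+\log\mu_i(e^{-S/2}).$$
The last term has nonpositive expectation by (4) and Jensen's inequality. Combining the two displays,
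$$\mathbb E\,\mathrm{KL}(\mu_{i'}\|\mu_i)\le2(\psi_i-\psi_{i'}).\tag{7}$$
Also, for $0\le g\le1$, the triangle inequality and $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu'\|\mu)$ yield
$$\mu(g)\le2\mu'(g)+2\,\mathrm{KL}(\mu'\|\mu).\tag{8}$$

**Step 4: charging each round to later draws.** Fix an integer $1\le n\le T$ and let $0\le j<n$. Given $\mathcal G_{i_t}$, the event $U_{t,i_t+j}$ has probability $(1-1/T)^j\ge1/e$. Multiply (8) by its indicator and use (7):
$$e^{-1}\,\mathbb E\mu_{i_t}(g_t)\le2\gamma\,\mathbb E\big[\mathbf 1_{U_{t,i_t+j}}\,\mu_{i_t+j}(e_t)\big]+4(\psi_{i_t}-\psi_{i_t+j}).$$
Average over $j$ and sum over $t$. The first terms are controlled by (6). In the second terms, each decrement of $\psi$ occurs for at most $\lceil n/M\rceil$ values of $t$. Hence
$$e^{-1}\sum_t\mathbb E\mu_{i_t}(g_t)\le\frac{18\gamma T\ell}n+4\lceil n/M\rceil\ell.$$

Insert this in (5) and take $\gamma=\sqrt{Kn/\ell}$ to obtain
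$$R_T\le C\big(T\sqrt{K\ell/n}+n\ell/M+\ell\big).$$
Finally, choose $n=\min\{T,\lceil(KT^2M^2/\ell)^{1/3}\rceil\}$. The term $\ell$ is absorbed when $\ell\le T$, and the claim is trivial otherwise. This proves Theorem 2(a). ∎

## Appendix C. Analysis on confidence-set OFU

Let $\mathcal F_t$ contain the functions whose total squared loss on the distinct revealed records is within $\beta$ of the minimum. The agent selects $(f_t,z_t)$ maximizing $f(z)$ over $f\in\mathcal F_t$ and the current menu.

By (4), for each $f$ the process $\exp\sum_s(\delta_s^2/8-X_s(f)/4)$ is a supermartingale in the order of revelation. By Ville's inequality, with probability at least $1-1/T$ we have $\sum_sX_s(f)\ge\frac12\sum_s\delta_s^2-\beta$ for all $f$ at all times. On this event $f^*\in\mathcal F_t$, so the regret of round $t$ is at most $(f_t-f^*)(z_t)$. Furthermore,
$$\sum_{s\text{ revealed before }t}(f_t-f^*)^2(z_s)\le4\beta.\tag{9}$$

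Fix a dyadic $\epsilon\in[1/T,1]$, and call round $t$ *bad* if $(f_t-f^*)(z_t)>\epsilon$. Put
$$B=\lceil4\beta/\epsilon^2\rceil,\qquad G=\big\lceil2B+2\sqrt{BT/M}\big\rceil.$$
Split the bad rounds in time order into groups of size $G$.

Consider the $MG$ draws in the $G$ rounds after a group is completed. Until $B$ distinct members of the group have been drawn, each draw finds a new member with probability at least $G/(2T)$. Since $MG^2/(2T)\ge2B$, Chernoff's bound shows that $B$ members are found except with probability $e^{-B/4}\le(2T)^{-4}$. By a union bound over groups and scales, we may assume that this always happens.

From each odd-numbered group that is followed by a complete group, take these $B$ members as a *batch*. Every batch is revealed before the next batch begins.

Distribute the batches among $2B$ initially empty buckets, one batch at a time. For a member $t$ of the current batch, (9) shows that at least $B$ buckets satisfy $\sum_{s}(f_t-f^*)^2(z_s)\le\epsilon^2$, where $s$ ranges over the bucket's contents from earlier batches. So the $B$ members can be placed in distinct buckets of this kind.

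Each bucket is then a sequence as in Definition 3, with $f_0=f^*$. Hence there are at most $2\,\mathrm{el}(\epsilon)$ batches and at most $4DG$ bad rounds. Summing $2\epsilon\min\{T,4DG\}$ over the dyadic scales proves Theorem 3(a). ∎

Applying this bound to a $T^{-2}$-net proves the "if" direction of Theorem 3(b).

## Appendix D. Lower bounds for replay agents

All rewards in this appendix are $\pm1$. A *window* is an interval of $A$ rounds after round $T/2$. Put $q=\min\{1,2AM/T\}$. In rounds outside the windows, all actions are the same item, on which the candidate functions agree.

**Lemma 3.** *Let $P_0,P$ be the laws of the actions up to the end of a window $W$, under mean functions $f_0,f$ and the same menus. Then*
$$\mathrm{KL}(P_0\|P)\le2\,\mathbb E_0\Big[\sum_{s<\min W}(f-f_0)^2(z_s)+q\sum_{s\in W}(f-f_0)^2(z_s)\Big].$$

*Proof.* Apply the chain rule to everything the agent sees. Only the first revelation of each record contributes. It contributes at most $2(f-f_0)^2(z_s)$, since the means lie in $[-\frac12,\frac12]$. For $s\in W$, the event that record $s$ is revealed during $W$ depends only on the indices drawn after $z_s$ is chosen. It is therefore independent of $z_s$, and it has probability at most $q$. ∎

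**Lemma 4.** *Let $(W_i,a_i)$, $i\le n$, be distinct window-action pairs whose windows are equal or disjoint. Suppose that, throughout $W_i$, action $a_i$ is at least $\Delta$ worse than the best action under $f_0$ and at least $\Delta$ better than all others under $f_i$.*

*Let $U$ be the expected total number of plays of these pairs under $f_0$. If the divergences of Lemma 3 for the pairs $(f_i,W_i)$ sum to at most $\kappa U$, then the regrets incurred in these windows satisfy*
$$R(f_0)+\frac1n\sum_iR(f_i)\ge\frac\Delta8\min\{A,n/\kappa\}.$$

*Proof.* We have $R(f_0)\ge\Delta U$, so assume $U\le\frac18\min\{A,n/\kappa\}$. By the inequalities of Markov, Pinsker and Jensen,
$$\frac1n\sum_iP_i(a_i\text{ is played at least }A/2\text{ times in }W_i)\le\frac{2U}{nA}+\sqrt{\frac{\kappa U}{2n}}\le\frac12.$$
The average of $R(f_i)$ is then at least $\Delta A/4$. ∎

**The basic construction.** Place $m$ epochs, each consisting of $N$ windows, in the second half of the horizon. One action is *safe* and has mean $\Delta\le\frac14$. The other actions are items specific to their window and have mean $0$, except that in each epoch at most one such item has mean $2\Delta$. This class has $(1+N(K-1))^m\le(KT)^m$ members.

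Independently in each epoch, choose no special item with probability $\frac12$, and a uniformly random one otherwise. Condition on the choices in the other epochs, and apply Lemma 4 with $n=N(K-1)$ and $\kappa=8\Delta^2q$. Summing over epochs, some instance has
$$R_T\ge c\,m\min\Big\{\Delta A,\ \frac{NK}{\Delta q}\Big\}.\tag{10}$$

**Proof of Theorem 2(b).** First take $N=1$, $A=\lfloor T/(2m)\rfloor$ and $\Delta=\frac1{16}\min\{1,\sqrt{K/A}\}$. Using $q\le1$ in (10) gives $c\min\{T,\sqrt{KmT}\}$.

Next take $\Delta=\frac1{16}$ and
$$A=\Big\lfloor\min\Big\{\frac T{2m},\Big(\frac{KT^2}{mM}\Big)^{1/3}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac T{2mA}\Big\rfloor.$$
If $A=0$, the first construction already proves the claim. Otherwise $NK/q\ge KT^2/(8mA^2M)\ge A/8$, so (10) gives
$$R_T\ge cmA\ge c\min\{T,(Km^2T^2/M)^{1/3}\}.$$
Use whichever construction gives the larger bound. ∎

**Proof of Theorem 2(c).** We realize both constructions with $m=1$ and $K=2$. For $p\ge C\log T$ there are $N\le T$ unit vectors $v_i\in\mathbb R^{p-1}$ with pairwise inner products at most $\frac12$. Normalized random sign vectors have this property with positive probability. Let
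$$\theta_0=\frac{(0,1)}{\sqrt8},\qquad\theta_i=\frac{(v_i,1)}{\sqrt8}.$$
In window $i$, offer the safe item $(0,\sqrt8\Delta)$ and the item $16\Delta(v_i,-\frac12)/\sqrt2$. The safe item always has mean $\Delta$. The other has mean $2\Delta$ under $\theta_i$ and $0$ under every other candidate. All norm constraints hold because $\Delta\le\frac1{16}$. ∎

**Proof of Theorem 1(b).** Take $m=p-1$, $N=1$, $A=\lfloor T/(2m)\rfloor$ and $\Delta=1/(16\sqrt{Aq})$. Let $e_0,\dots,e_m$ be the standard basis. In epoch $i$, offer $4\Delta e_0$ and $e_i$, and let $\theta^*_0=\frac14$ and $\theta^*_i\in\{0,2\Delta\}$.

Since $T\ge p^3$, we have $Aq\ge T/(8m^2)\ge m/8$. Hence $4\Delta\le1$ and $\|\theta^*\|^2\le\frac1{16}+4m\Delta^2\le\frac14$. Now (10) gives
$$R_T\ge cm\sqrt{A/q}\ge c\big(\sqrt{pT}+p\sqrt{T/M}\big).\qquad∎$$

**Proof of Theorem 3(b), "only if".** Let $\epsilon\le\frac12$ and suppose $\mathrm{el}(\epsilon)\ge4n^2\lceil\log_2(1/\epsilon)\rceil$ for an integer $n\ge1$. By pigeonhole, there is a sequence as in Definition 3 of length $4n^2$ whose gaps $(f_i-f_0)(z_i)$ all lie in $(\eta,2\eta]$, for some $\epsilon'\le\eta<1$.

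We first thin the sequence so that early items say little about later alternatives. For $j<i$, let $\delta_{ij}=(f_i-f_0)(z_j)$. Then $\sum_{j<i}\delta_{ij}^2\le4n^2\eta^2$, where the sum is over all pairs. A random subset of $2n$ indices contains a given pair with probability at most $1/(4n^2)$. So some such subset has total at most $\eta^2$. Within it, keep the $n$ indices $j$ with the smallest $\sum_{i>j}\delta_{ij}^2$. After relabeling,
$$\sum_{i>j}\delta_{ij}^2\le\eta^2/n\qquad(j\le n).$$

Set $A=\lceil n^2/\eta^2\rceil$ and $T=2nA$, so that $q\le M/n$. In window $i$, offer $z_i$ and $K-1$ copies of the outside option with mean $f_0(z_i)+\eta/2$. By Lemma 3, the divergences sum to at most
$$2(\eta^2/n+4\eta^2q)U\le10M\eta^2U/n.$$
Lemma 4 with $\Delta=\eta/2$ then gives an instance with
$$R_T\ge\frac{cn^2}{M\eta}\ge\frac cM\sqrt{nT},\qquad\text{where } n\le T\le\frac{4n^3}{\epsilon^2}.$$

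If $\mathrm{el}$ is not subpolynomial, there is $b>0$ with $\mathrm{el}(\epsilon)\ge\epsilon^{-b}$ for arbitrarily small $\epsilon$. For these we may take $n=\lceil\epsilon^{-b/3}\rceil$, so that $T\le4n^{3+6/b}$. For fixed $M$, the minimax regret is therefore $\Omega(T^{1/2+b/(6b+12)})$ along an unbounded sequence of horizons. ∎

## Appendix E. Analysis on agents with bounded memory

We use two published results.

- **Raz [25].** There is $\alpha>0$ with the following property. Let $\sigma$ be uniform in $\mathbb F_2^p$. A branching program with at most $p^2/25$ bits of memory, reading at most $2^{\alpha p}$ samples $(x,\langle x,\sigma\rangle)$ with independent uniform $x$, recovers $\sigma$ with probability $O(2^{-\alpha p})$.
- **Wiedemann [26].** A nonsingular $p\times p$ system over $\mathbb F_2$ can be solved with constant success probability using $\tilde O(p)$ matrix-vector products and $\tilde O(p)$ further bits.

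Let $A=\lfloor T^{2/3}M^{-1/3}/40\rfloor$, and use $N=\lfloor T/(2A)\rfloor$ windows in the second half of the horizon. The safe action always pays $\frac14$. In window $w$, the other, *risky* action is the item $(w,x_t)$, with fresh uniform $x_t\in\mathbb F_2^p$. Outside the windows both actions are safe.

In the null instance, every risky action pays a uniformly random value in $\{\pm\frac12\}$. Instance $(w,\sigma)$ differs only in window $w$, where the risky action pays $\frac12(-1)^{\langle x_t,\sigma\rangle}$.

**Proof of Theorem 4(a).** Here $q=2AM/T\le\frac1{20}$. Put $k=\lceil1/(20q)\rceil$. Then $kq\le\frac1{10}$, $Nk\ge cA$, and $k\le A/4$ for large $T$. Let $G_w$ be the event of at least $k$ risky plays in window $w$.

If every $G_w$ has null probability at least $\frac1{10}$, the null regret is at least $Nk/40\ge cA$. Otherwise, fix a window $w$ with smaller null probability.

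Consider instance $(w,\sigma)$ with uniform $\sigma$. With probability at least $0.9$, the risky action is better in at least $A/3$ rounds of the window. So if $G_w$ has probability at most $\frac12$, the regret is again at least $cA$. It remains to rule out the case in which this probability exceeds $\frac12$.

Simulate the agent in window $w$ from a stream of $A$ labeled vectors. Use a null history for the earlier rounds, and answer each replay of a round inside the window with a safe record. The simulation agrees with the true run until a risky record of the window is replayed. Before the $k$-th risky play, this happens with probability at most $kq\le\frac1{10}$. The simulated event $G_w$ thus has probability at most $0.2$ for random labels and at least $0.4$ for parity labels with a uniform secret.

The standard search-to-decision reduction now recovers a secret $\sigma$. To test $\sigma_j$, choose a uniform $s\in\mathbb F_2^p$. Transform each sample $(x,y)$ into
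$$x'=x+\zeta e_j,\qquad y'=y+\langle x',s\rangle,$$
with a fresh random bit $\zeta$. If $\sigma_j=0$, these are parity samples with the uniform secret $\sigma+s$. If $\sigma_j=1$, the labels are uniform and independent of the vectors. So $O(\log p)$ simulations per coordinate recover $\sigma$ with probability at least $\frac12$.

By averaging, fix all auxiliary randomness, including the earlier histories and their buffers. The result is a branching program with $p^2/50+O(p)$ bits that reads $O(Tp\log p)$ samples. For large $C$, this contradicts Raz's theorem. ∎

**Proof of Theorem 4(b).** Work in cycles of $H=\lceil\sqrt T\rceil+\tilde O(p^2)$ rounds. Play the risky action in the first $3p$ rounds of a cycle, and the safe action afterwards.

If these $3p$ records come from one window $w$, apply Wiedemann's algorithm to the first $p$ equations. Each matrix-vector product takes $p$ reads, so this fits in the cycle. Accept the candidate $\sigma$ if it satisfies the other $2p$ equations, and from then on act optimally for $(w,\sigma)$.

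A wrong pair is accepted with probability at most $2^{-2p}$ per cycle. A random binary matrix is nonsingular with probability above $\frac14$, so each cycle inside the special window succeeds with constant probability. The regret is therefore $O(pT/H+H+T^22^{-2p})=\tilde O(p\sqrt T+p^2)$. ∎
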